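# Nearly optimal tuning of Metropolis–Hastings proposals for Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Adaptive samplers are judged by the precision they deliver for a given computing time, but they are usually tuned by other criteria. We show that the product of asymptotic variance and cost can itself be minimized, globally and without enumerating the state space. We consider \(J\) bounded estimands and all mixtures of \(M\) proposals dominated by a base proposal, whose sampler has a spectral gap and a known convergence time \(\tau\). An adaptive scheme comes within \(\epsilon\tau\) of the optimum in expectation. For fixed \(\epsilon\), domination constant and overhead per iteration, it needs of order \(\tau\min(\tau,M)\log(MJ)\) iterations, up to a logarithmic factor. For random scan variable selection with \(k\) predictors, it competes with every proposal that is affine in the inclusion indicators, using \(\tau\) times a polynomial in \(k\) iterations. We also prove two lower bounds for black box procedures. The order \(\tau^2\log M\) cannot be improved in general, apart from logarithmic factors. The spectral gap, unlike the variances of specified estimands, cannot be optimized: on some rapidly mixing binary targets, exponentially many evaluations are needed to improve on uniform Gibbs selection probabilities by more than a constant factor.

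*Some key words:* Adaptive Markov chain Monte Carlo; Asymptotic variance; Bayesian variable selection; Convex optimization; Spectral gap.

## 1. INTRODUCTION

In a regression with \(k\) candidate predictors, let \(\gamma\in\{0,1\}^k\) indicate which predictors are included. The posterior distribution \(p(\gamma\mid y)\propto p(\gamma)p(y\mid\gamma)\) is usually explored by Markov chain Monte Carlo, and most of the computing time goes into the marginal likelihood \(p(y\mid\gamma)\). Kohn et al. (2001) exploited the fact that no evaluation is needed when the proposed value of an indicator equals its current value. Nott and Kohn (2005) took this further by proposing from the best linear predictor of each indicator, computed from the running mean and covariance matrix of the chain.

Nott and Kohn compare samplers by variance and running time. Their adaptation has a different target, namely imitation of the Gibbs sampler. Such substitutions are the rule. Proposals have been tuned to the target covariance (Haario et al., 2001), to one-step jumping distance or autocovariance (Pasarica and Gelman, 2010; Zhang and Spall, 2025), and to the spectral gap of a Gaussian approximation (Chimisov et al., 2018). Others are built to be optimal for independent indicators (Griffin et al., 2021; Liang et al., 2022).

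Andrieu and Robert (2001) and Levine and Casella (2006) did propose optimizing criteria based on autocorrelations, but we know of no finite sample guarantee of global optimality for such methods. When the transition matrix can be written down, optimal reversible chains can be found by convex programming (Boyd et al., 2004; Ghosh et al., 2008), but here that matrix has \(2^k\) rows. Bandit methods (Neufeld et al., 2014) select from a list of unbiased estimators by trying each of them.

The purpose of this paper is to determine whether a sampler can learn the most efficient proposal in a given family, and what this costs. We prove that it can when the estimands are bounded and specified in advance, and the family is dominated by a base sampler with a known bound on its convergence time. The family and the set of estimands may both be exponentially large. No approximation to the target, Gaussian or otherwise, is assumed to be accurate.

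Section 2 defines the proposals and the criterion. Section 3 states the upper and lower bounds and describes the adaptive scheme. Section 4 applies the scheme to variable selection, and shows that even exact imitation of the Gibbs sampler can be arbitrarily inefficient. Section 5 concludes, and the proofs are in the appendices.

## 2. PROPOSALS AND THEIR EFFICIENCY

Let \(\pi\) be a distribution on a measurable space, and let \(Q\) be a base proposal kernel with Hastings ratio \(r\). On a finite space \(r(z,z')=\pi(z')Q(z',z)/\{\pi(z)Q(z,z')\}\); see Tierney (1998) for the general definition. Inner products and operators refer to \(L^2(\pi)\).

A *rule* is a function \(\rho(z,z')\in[0,B]\) with \(\int\rho(z,z')Q(z,dz')\le1\). In one iteration from \(z\), a proposal is drawn from \(\rho(z,z')Q(z,dz')\) and accepted with the Metropolis–Hastings probability. With the remaining probability no proposal is made. The resulting kernel is reversible, with Dirichlet form
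\[
\mathcal E_\rho(g)=\frac12\int\min\{\rho(z,z'),\,r(z,z')\rho(z',z)\}\,\|g(z')-g(z)\|^2\,\pi(dz)Q(z,dz').\tag{1}
\]
The rule \(\rho\equiv1\) gives the base sampler. Each proposal costs one unit, for evaluating \(r\), and each iteration has an overhead \(c_0\in(0,1]\). The mean cost per iteration is therefore
\[
c(\rho)=c_0+\int\rho(z,z')\,\pi(dz)Q(z,dz').
\]

The estimands are \(E_\pi h_1,\dots,E_\pi h_J\), where the \(h_j\) may be vector valued and \(\|h_j(z)\|\le1\). Write \(\bar h_j=h_j-E_\pi h_j\) and \(\sigma_j^2=\langle\bar h_j,\bar h_j\rangle\). Let \(v_j(\rho)\) be the asymptotic variance, the limit of \(n\) times the mean squared error of an average of \(n\) stationary iterates. By the spectral theorem (Kipnis and Varadhan, 1986),
\[
v_j(\rho)=2\sup_g\{2\langle\bar h_j,g\rangle-\mathcal E_\rho(g)\}-\sigma_j^2.\tag{2}
\]
Our criterion is
\[
W(\rho)=c(\rho)\max_j v_j(\rho).
\]
In a long run it is proportional to the computing time needed to reach a given precision for every estimand.

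We are given a library of rules \(\rho_1\equiv1,\rho_2,\dots,\rho_M\). For a probability vector \(w\), put \(\rho_w=\sum_mw_m\rho_m\), and let \(W^*=\inf_wW(\rho_w)\). To allow for structured libraries, suppose that each \(\rho_m\) is a sum of at most \(K\) out of \(D\) given nonnegative functions, called components. This always holds with \(K=1\) and \(D=M\).

Finally, suppose that the base sampler has spectral gap \(\mathrm{Gap}=\inf_g\mathcal E_1(g)/\mathrm{var}_\pi(g)>0\), and that we can simulate a starting distribution \(\mu\) with \(d\mu/d\pi\in L^2(\pi)\). We assume that an integer
\[
\tau\ge 2\log\bigl(2\|d\mu/d\pi\|_2\bigr)/\mathrm{Gap}\tag{3}
\]
is known. Then \(\mathrm{Gap}\ge1/\tau\), so \(W^*\le W(\rho_1)\le4\tau\). The lazy base sampler, which holds with probability \(1/2\), is within \(2^{-l}\) of \(\pi\) in total variation after \(l\tau\) iterations from \(\mu\). If \(B=1\), then by (1) no rule has a larger gap than the base sampler.

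## 3. OPTIMAL ADAPTATION AND ITS LIMITS

### 3.1 *A convex criterion*

The minimum in (1) is concave in \(\rho\), as in Tierney's (1998) comparison of mixtures. Hence (2) is a supremum of convex functions, and \(v_j\) is convex in \(\rho\).

Convexity survives in a quantity that can be observed in finite time. Let \(Z_0,Z_1,\dots\) be a stationary reversible chain with kernel \(I-L\). Let \(G\) be an independent geometric variable on \(\{0,1,\dots\}\) with mean \(b\). Since \(E(I-L)^G=(I+bL)^{-1}\),
\[
b\,E\|h_j(Z_G)-h_j(Z_0)\|^2=2b\sigma_j^2-2\langle\bar h_j,(b^{-1}I+L)^{-1}\bar h_j\rangle.\tag{4}
\]
The last inner product equals \(\sup_g\{2\langle\bar h_j,g\rangle-\langle g,g\rangle/b-\langle g,Lg\rangle\}\). Thus the expected squared jump at a geometric lag is concave in the rule, and for large \(b\), maximizing it nearly minimizes the asymptotic variance. The product \(W\) need not be convex. We deal with this by putting a price on cost and searching over prices.

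### 3.2 *Main results*

Throughout, \(C\) denotes an absolute constant that may change from line to line.

**Theorem 1:** *In the setting of Section 2, let \(0<\epsilon\le1/2\) and \(H=\min(\tau,D)\log(3MJ)\). The scheme of Section 3.3 returns a mixture \(\hat\rho\) of the library with*
\[
E\,W(\hat\rho)\le W^*+\epsilon\tau.
\]
*Its expected number of iterations, each requiring at most one evaluation of \(r\), is at most*
\[
\Bigl(\frac{BK}{\epsilon c_0}\Bigr)^{C}\,\tau H\log(2H).
\]

**Proof:** See Appendix A.

The size of the state space enters only through \(\tau\), \(B\) and the library. Tuning is done once, after which \(\hat\rho\) can be frozen and run for as long as required. Given a lower bound \(W_0\le W^*\), replacing \(\epsilon\) by \(\epsilon W_0/(4\tau)\) gives \(EW(\hat\rho)\le(1+\epsilon)W^*\).

The next result shows that the second factor of \(\tau\) is needed for large libraries. A *black box procedure* can store states but cannot inspect them. In one call it either obtains an independent draw from \(\pi\) or applies \(Q\) to any stored state. It may evaluate the \(h_j\), the ratio \(r\) and all the rules at stored states free of charge, and it returns a mixture of the library. When \(B=1\) and \(\mu=\pi\), our scheme is of this kind.

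**Theorem 2:** *There is an absolute constant \(\epsilon_0>0\) with the following property. For every integer \(t\ge C\) and every power of two \(d\), there is a family of problems with a common library and*
\[
J=B=1,\quad c_0=1/100,\quad \mu=\pi,\quad \tau\le Ct,\quad \log M\le Cd\log(dt),
\]
*such that every black box procedure making at most \(\epsilon_0dt^2\) calls has \(EW(\hat\rho)\ge W^*+t/20\) for some member of the family.*

**Proof:** See Appendix B.

Theorem 1 allows exponentially many estimands. Minimizing the largest inefficiency factor over *all* estimands is equivalent to maximizing the spectral gap, and this cannot be done efficiently. For a distribution on \(\{0,1\}^k\), write \(\mathrm{Gap}(w)\) for the gap of the Gibbs sampler with selection probabilities \(w\). Uniform selection always achieves at least \(k^{-1}\max_w\mathrm{Gap}(w)\).

**Theorem 3:** *There is an absolute constant \(\epsilon_1>0\) with the following property. For infinitely many \(k\), there is a family of distributions on \(\{0,1\}^k\) for each of which uniform selection has gap at least \(\epsilon_1k^{-5}\). Every procedure that chooses selection probabilities \(\hat w\) from at most \(2^{\epsilon_1k}\) evaluations of \(\pi\) and independent draws from \(\pi\) satisfies, for some member of the family,*
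\[
E\,\mathrm{Gap}(\hat w)\le Ck^{-1}\max_w\mathrm{Gap}(w).
\]

**Proof:** See Appendix C.

The bottleneck in this construction separates two sets of probability \(1/2\), so the difficulty is not caused by a negligible part of the state space. Theorem 1 applies to the same targets and samplers. Take \(Q\) to be the uniform scan Gibbs kernel, \(B=k\) and \(M=k+1\); then \(\tau=O(k^6)\) from any starting point in the support. The variances of specified estimands can therefore be optimized at polynomial cost on targets where the gap cannot.

### 3.3 *The adaptive scheme*

The scheme combines likelihood ratio gradient estimation (Glynn, 1990) with multiplicative weights for saddle point problems (Freund and Schapire, 1999; Nemirovski et al., 2009). For a sufficiently large absolute constant \(C_0\ge10\), put
\[
\delta=\epsilon c_0^2/C_0,\qquad b=4\tau/\delta^3,\qquad \kappa=\delta^4/(B^2K),\qquad\Lambda=\log(3MJ).
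\]
If \(\tau\le D\) we use the *score version* and put \(V=4b^{3/2}B/\delta^2\). Otherwise we use the *difference version* and put \(V=8bK/\kappa\). In both cases \(\eta=\delta\tau/V^2\) and \(T=\lceil\Lambda V^2/(\delta\tau)^2\rceil\).

Given \(w\), let \(\tilde\rho_w=\delta+(1-\delta)\rho_w\), which is again a mixture of the library, and let
\[
\alpha(z,z')=(1-\delta)\min\{1,\ r(z,z')\tilde\rho_w(z',z)/\tilde\rho_w(z,z')\}.
\]
For a rule or component \(\phi\), define
\[
\ell_\phi(z,z')=(1-\delta)\times\begin{cases}\phi(z,z')/\tilde\rho_w(z,z')&\text{if }\tilde\rho_w(z,z')<r(z,z')\tilde\rho_w(z',z),\\ \phi(z',z)/\tilde\rho_w(z',z)&\text{if }\tilde\rho_w(z,z')>r(z,z')\tilde\rho_w(z',z),\end{cases}
\]
taking the average of the two expressions in the case of equality.

A *trial* at \(w\) proceeds as follows. Generate independent states \(Z_0\) and \(Z^*\), each by \(l\tau\) iterations of the lazy base sampler from \(\mu\). Here \(l\) is the least integer for which \(2^{-l}\) times the total number of such draws in the scheme is at most \(\delta^2\). Draw \(Z^\dagger\) from \(Q(Z_0,\cdot)\), and draw \(G\) as in Section 3.1. Run \(G\) iterations from \(Z_0\), proposing with \(\tilde\rho_w\) and accepting with probability \(\alpha\). Record
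\[
Y_j=(b-\tfrac12)\|h_j(Z^*)-h_j(Z_0)\|^2-b\|h_j(Z_G)-h_j(Z_0)\|^2,\qquad
S_\phi=\sum_{\text{accepted}}\ell_\phi-\sum_{\text{rejected}}\frac{\alpha\,\ell_\phi}{1-\alpha},
\]
where the sums are over the proposals made. The full scheme is now as follows.

1. For each price \(p=0,\delta\tau,2\delta\tau,\dots\) not exceeding \(\tau/\delta\):

   (a) Initialize \(w\) and \(\nu\) as the uniform distributions on \(\{1,\dots,M\}\) and \(\{1,\dots,J\}\).

   (b) Repeat the following \(T\) times.

   i. Run a trial at \(w\). In the score version put \(X_{jm}=Y_jS_{\rho_m}\).

   ii. In the difference version, run one further trial for each component \(\phi\), with acceptance probability \(\alpha(1+\kappa\ell_\phi)\), giving values \(Y_j^\phi\). Put \(X_{jm}=\kappa^{-1}\sum_\phi(Y_j^\phi-Y_j)\), summing over the components of \(\rho_m\).

   iii. Put \(\Gamma_m=\sum_j\nu_jX_{jm}+p(1-\delta)\rho_m(Z_0,Z^\dagger)\). Multiply \(w_m\) by \(\exp(-\eta\Gamma_m)\) and \(\nu_j\) by \(\exp(\eta Y_j)\), and renormalize.

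   (c) Let \(w^p\) be the average of the \(T\) weight vectors used, and run \(T\) new trials at \(w^p\). Let \(\hat W_p\) be the mean of \(c_0+\tilde\rho_{w^p}(Z_0,Z^\dagger)\) multiplied by the largest of the means of the \(Y_j\).

2. Return \(\hat\rho=\tilde\rho_{w^p}\) for the price with the smallest \(\hat W_p\).

In the score version a single run gives information about all \(M\) rules, which is why the number of iterations grows only with \(\log M\). Theorem 1 does not count the arithmetic of updating the weights. In the next section this is also polynomial.

## 4. EXAMPLES

### 4.1 *Example: Linear proposals for variable selection*

Let \(\pi(\gamma)=p(\gamma\mid y)\), for any prior and marginal likelihood, and take the estimands \(h_j=\gamma_j\). Let \(Q\) flip a uniformly chosen indicator, and let \(B=1\). The base sampler is the random scan Metropolized Gibbs sampler of Liu (1996). From a fixed initial model \(\gamma^{(0)}\), condition (3) reads \(\tau\ge\log\{4/\pi(\gamma^{(0)})\}/\mathrm{Gap}\).

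A rule gives the probability of proposing a change to the chosen indicator. Divide the moves into \(2k\) classes, according to the chosen index \(j\) and the current value of \(\gamma_j\). Call a rule *affine* if, on each class, it is an affine function of the other indicators with values in \([0,1]\). The conditional prior proposal of Kohn et al. (2001) for the beta-binomial prior is affine, and so is every proposal that depends only on \(j\) and \(\gamma_j\). Let \(\rho^\circ\) be one further rule computable in time polynomial in \(k\), such as the truncated best linear predictor rule from a pilot run.

**Corollary 1:** *With an expected number of at most \(\{k/(\epsilon c_0)\}^C\tau\) marginal likelihood evaluations, and arithmetic larger by a factor polynomial in \(k\), one can find a rule \(\hat\rho\) such that \(EW(\hat\rho)\le W(\rho)+\epsilon\tau\) for \(\rho=\rho^\circ\) and for every affine rule \(\rho\).*

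**Proof:** An affine function with values in \([0,1]\) has the form \(1/2+a_0+\sum_{i\ne j}a_i(2\gamma_i-1)\), with \(|a_0|+\sum_{i\ne j}|a_i|\le1/2\). It is therefore a mixture of the \(2k\) functions \(0\), \(1\), \(\gamma_i\) and \(1-\gamma_i\). Let the library contain every rule that uses one of these functions, or \(\rho^\circ\), on each class. Apply Theorem 1 with \(M=(2k+1)^{2k}\), \(K=2k\) and \(D=2k(2k+1)\).

Each \(\Gamma_m\) is a sum over classes of terms depending only on the choice made in that class. Hence \(w\) remains a product distribution during step 1(b). Only its \(D\) marginal probabilities and their averages need to be stored, because these determine \(\rho_w\). ∎

For fixed \(\epsilon\) and \(c_0\), tuning thus costs a number of convergence times that is polynomial in \(k\), however slowly the base sampler mixes.

### 4.2 *Example: A pair of correlated predictors*

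Take \(k\ge3\), a uniform prior on \(\gamma\), error variance one, and the coefficient prior of Nott and Kohn (2005) with scale \(g\ge15\). Then
\[
\pi(\gamma)\propto(1+g)^{-|\gamma|/2}\exp\{-\mathrm{SSE}(\gamma)/2\},
\]
where SSE is the residual sum of squares. Let the centred predictors have unit length, with \(x_1^Tx_2=1/2\) and all other pairs orthogonal. Choose \(y\) so that \(x_1^Ty=x_2^Ty=\{\tfrac32\log(1+g)\}^{1/2}\) and \(x_j^Ty=\{\log(1+g)\}^{1/2}\) for \(j\ge3\).

Put \(a=(1+g)^{-1/4}\). The values \((0,0),(1,0),(0,1),(1,1)\) of \((\gamma_1,\gamma_2)\) have probabilities proportional to \(a,1,1,a\), and the other indicators are independent fair coins. Every full conditional is linear, so the best linear predictor reproduces the Gibbs sampler exactly.

With exact moments, and any ridge or truncation parameter, this proposal flips each fair coin with probability \(1/2\), so its cost is at least \(1/6\). For every rule, \(\mathcal E_\rho(\gamma_1)\le a/k\). Using multiples of \(\gamma_1\) in (2) gives \(v_1\ge k/(8a)-1/4\ge k/(16a)\). Hence this proposal has \(W\ge k/(96a)\).

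Now consider the affine rule that proposes a flip of \(\gamma_1\) or \(\gamma_2\) with probability one when \(\gamma_1=\gamma_2\), and proposes every other flip with probability \(a\). All its proposals are accepted and its cost is at most \(c_0+2a\). The nonzero eigenvalues of \(L\) are \(2a/k\), \(2/k\) and \(2(1+a)/k\) for the pair, and \(2a/k\) for each coin. The gap is therefore \(2a/k\), and \(W\le(c_0+2a)k/(4a)\).

Exact imitation of the Gibbs sampler thus loses a factor of at least \(1/\{24(c_0+2a)\}\). This is unbounded as the overhead decreases and \(g\) increases.

## 5. DISCUSSION AND CONCLUSIONS

We have shown that the criterion by which samplers are compared can also be used to tune them, with a guarantee of near optimality over the whole family. The estimands must be specified: by Theorem 3, no general procedure can efficiently find the sampler with the best convergence rate.

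The results have several limitations. The polynomial in \(1/\epsilon\) and \(1/c_0\) has high degree, and the constants of Section 3.3 were chosen for the proof rather than for computation. The scheme needs an upper bound \(\tau\). The convexity argument applies to random scan samplers, and we make no claim about the permuted sweeps used by Nott and Kohn (2005). The targets in Theorems 2 and 3 are artificial, so it remains open whether the algebraic form of the Gaussian marginal likelihood allows the spectral gap to be optimized in linear regression.

## APPENDIX A

*Proof of Theorem 1.* The constants \(C\) below do not depend on \(C_0\). Until the last step, assume that \(Z_0\) and \(Z^*\) are exact draws from \(\pi\).

*Step 1: the mean of a trial.* Write \(I-L_w\) for the kernel of a trial. Its Dirichlet form is \((1-\delta)\mathcal E_{\tilde\rho_w}\), which lies between \((1-\delta)^2\mathcal E_{\rho_w}\) and \(\mathcal E_{\tilde\rho_w}\). Its gap is at least \(\delta/(2\tau)\). Put
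\[
g_j=(b^{-1}I+L_w)^{-1}\bar h_j,\qquad u_j(w)=2\langle\bar h_j,g_j\rangle-\sigma_j^2.
\]
By (4), \(EY_j=u_j(w)\), and clearly \(|Y_j|\le4b\). For \(x\ge\delta/(2\tau)\) we have \(0\le1/x-1/(x+b^{-1})\le1/(bx^2)\le\delta\tau\). With (2), this gives
\[
v_j(\tilde\rho_w)-2\delta\tau\le u_j(w)\le v_j(\rho_w)+3\delta\{v_j(\rho_w)+1\}.\tag{5}
\]

*Step 2: a subgradient.* Fix \(w\) and define
\[
L^\phi g(z)=\int\tilde\rho_w\,\alpha\,\ell_\phi\,\{g(z)-g(z')\}\,Q(z,dz').
\]
The function \(\ell_\phi\) lies in \([0,B/\delta]\) and is symmetric wherever \(r>0\). Hence \(L^\phi\) is self-adjoint, annihilates constants, and satisfies \(0\le L^\phi\le(B/\delta)L_w\).

For any other weights \(w'\), bound the minimum in (1) by the argument that attains it at \(w\), or by the average of the two arguments at a tie. This gives
\[
L_{w'}\le L_w+\sum_m(w'_m-w_m)L^{\rho_m}.
\]
Using \(g_j\) as a test function in the variational formula following (4), we obtain
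\[
u_j(w')\ge u_j(w)+\sum_m(w'_m-w_m)\,d_j(\rho_m),\qquad d_j(\phi)=-2\langle g_j,L^\phi g_j\rangle.\tag{6}
\]
In particular \(u_j\) is convex.

*Step 3: estimating the subgradient.* We claim that in both versions, conditionally on earlier rounds,
\[
|EX_{jm}-d_j(\rho_m)|\le4\delta\tau,\qquad E\exp(|\Gamma_m|/V)\le16.\tag{7}
\]

For the score version, let \(\xi_n\) be the contribution of iteration \(n\) to \(S_\phi\). For bounded \(\psi\),
\[
E\{\xi_n\psi(Z_n)\mid Z_{n-1}\}=-L^\phi\psi(Z_{n-1}).
\]
In particular, the \(\xi_n\) are martingale differences. Put \(\lambda=1/(b+1)\) and \(R=(I+bL_w)^{-1}\). Summing over the numbers \(s\) and \(s'\) of iterations before and after iteration \(n\) gives
\[
E\{\psi_0(Z_0)\psi(Z_G)S_\phi\}
=-\sum_{s,s'\ge0}\lambda(1-\lambda)^{s+s'+1}\langle\psi_0,(I-L_w)^sL^\phi(I-L_w)^{s'}\psi\rangle
=-b\langle R\psi_0,L^\phi R\psi\rangle.
\]
This vanishes if either function is constant. Also \(S_\phi\) has mean zero given \(Z_0\) and \(Z^*\). The only term of \(Y_j\) that contributes to \(E(Y_jS_\phi)\) is therefore \(2b\,h_j(Z_0)^Th_j(Z_G)\). Since \(g_j=bR\bar h_j\), it follows that \(E(Y_jS_\phi)=d_j(\phi)\).

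As \(|\xi_n|\le B/\delta^2\), Hoeffding's lemma, applied conditionally on \(G\), gives
\[
E\exp(4b|S_\phi|/V)\le2E\exp\{G/(2b)\}=\frac{2}{1-b(e^{1/(2b)}-1)}\le5.8.
\]
The term of \(\Gamma_m\) involving \(p\) is at most \(pB\le V\), so (7) follows.

For the difference version, the perturbed trial has kernel \(I-L_w-\kappa L^\phi\). This is a valid kernel because \(\alpha(1+\kappa\ell_\phi)\le(1-\delta)(1+\delta^3)\). Put \(A=b^{-1}I+L_w\) and \(P=A^{-1/2}L^\phi A^{-1/2}\). Then \(0\le P\le(B/\delta)I\), and
\[
0\le(I+\kappa P)^{-1}-I+\kappa P\le(\kappa B/\delta)^2I.
\]
Since \(\langle\bar h_j,A^{-1}\bar h_j\rangle\le2\tau/\delta\),
\[
|\kappa^{-1}E(Y_j^\phi-Y_j)-d_j(\phi)|\le4\kappa B^2\tau/\delta^3=4\delta\tau/K.
\]
The function \(d_j\) is additive, so summing over components gives the first part of (7). The second part holds because \(|\Gamma_m|\le2V\).

*Step 4: a fixed price.* Put \(F_p(w)=\max_ju_j(w)+p\,c(\tilde\rho_w)\). Index the rounds of step 1(b) by a superscript \(n\), and fix any weight vector \(w'\). Comparing the total unnormalized weight with the weight of rule \(m\) gives
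\[
-\log M-\eta\sum_n\Gamma^n_m\le\sum_n\sum_{m'}w^n_{m'}\{\exp(-\eta\Gamma^n_{m'})-1\}.
\]
As \(\eta V\le1\), we have \(e^{-\eta x}-1\le-\eta x+(\eta V)^2e^{|x|/V}\). Averaging over \(m\) with weights \(w'_m\) and using (7) yields
\[
\frac1T\sum_nE\sum_m(w^n_m-w'_m)\Gamma_m^n\le\frac{\log M}{\eta T}+16\eta V^2\le17\delta\tau.
\]
The cost \(c(\tilde\rho_w)\) is affine in \(w\), and \((1-\delta)\rho_m(Z_0,Z^\dagger)\) is an unbiased estimate of the coefficient of \(w_m\). Hence (6) and (7) give
\[
\frac1T\sum_nE\Bigl\{\sum_j\nu_j^nu_j(w^n)+p\,c(\tilde\rho_{w^n})\Bigr\}\le F_p(w')+25\delta\tau.\tag{8}
\]

Since \(|Y_j|\le V\), the same comparison for \(\nu\) gives, on every sample path,
\[
\max_j\frac1T\sum_nY_j^n\le\frac1T\sum_n\sum_j\nu_j^nY_j^n+17\delta\tau.
\]
By Hoeffding's lemma and Jensen's inequality,
\[
E\max_j\frac1T\sum_n\{u_j(w^n)-Y_j^n\}\le\frac{\log J}{\eta T}+\frac{\eta V^2}2\le2\delta\tau.
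\]
Combining these two bounds with (8) and the convexity of each \(u_j\), we obtain
\[
E\{F_p(w^p)-\inf_wF_p(w)\}\le44\delta\tau.\tag{9}
\]

*Step 5: the right price.* Take any \(w^*\) with \(W(\rho_{w^*})\le4\tau\). Write \(c^*\) and \(v^*\) for its cost and largest variance. Then \(p^*=v^*/c^*\le4\tau/c_0^2\le\tau/\delta\), so some price on the grid satisfies \(p\le p^*<p+\delta\tau\). By (5),
\[
F_p(w^*)\le v^*+pc^*+C\delta\tau/c_0^2.
\]
Put \(\hat c=c(\tilde\rho_{w^p})\) and \(\hat u=\max_ju_j(w^p)\). Since \(|\hat c-c^*|\le1\), (9) shows that \(\hat u\le p^*(2c^*-\hat c)+\Delta\), where \(\Delta\ge0\) and \(E\Delta\le C\delta\tau/c_0^2\). Therefore
\[
\hat c\,\hat u\le p^*\hat c(2c^*-\hat c)+2\Delta\le W(\rho_{w^*})+2\Delta.\tag{10}
\]

The means in step 1(c) are averages of independent bounded variables. There are at most \(2/\delta^2\) prices, and \(V\ge bB/\delta^2\). Hoeffding's inequality gives
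\[
E\max_p\bigl|\hat W_p-c(\tilde\rho_{w^p})\max_ju_j(w^p)\bigr|\le CbB\{\log(4J/\delta^2)/T\}^{1/2}\le C\delta\tau.
\]
Together with (10) and the first inequality of (5), this gives \(EW(\hat\rho)\le W^*+C\delta\tau/c_0^2\).

*Step 6: approximate draws and the number of iterations.* The actual starting states can be coupled with exact draws so that all agree with probability at least \(1-\delta^2\). Every possible output has gap at least \(\delta/\tau\), and hence \(W(\hat\rho)\le4\tau/\delta\). The expectation therefore changes by at most \(4\delta\tau\). Taking \(C_0\) large enough proves the first assertion.

Up to a factor \(\{BK/(\epsilon c_0)\}^C\), the number of trials is at most \(\tau\Lambda\) in the score version and \(D\Lambda\) in the difference version. In either case this equals \(H\). Each trial takes \(2l\tau+b+1\) iterations on average, and \(l\le C\log\{BKH/(\epsilon c_0)\}\). This proves the second assertion. ∎

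## APPENDIX B

*Proof of Theorem 2.* In the construction, unknown kinds of move speed up a hidden diffusion that can be observed only occasionally.

*The problems.* Let \(n=\lceil C\log(dt)\rceil\). Let \(\mathcal X\) be the set of \(2^n\) functions \(x\mapsto\pm(-1)^{a^Tx}\) on \(\{0,1\}^n\) with \(a_1=1\). Each has mean zero. If \(\chi\) is uniform on \(\mathcal X\), then \(E\chi(x)=0\), and \(E\chi(x)\chi(x')=0\) unless \(x\) and \(x'\) agree outside the first bit. By Parseval's identity, for every \(\psi\) with values in \([0,1]\),
\[
E_\chi\Bigl|2^{-n}\sum_x\psi(x)\chi(x)\Bigr|\le2^{(1-n)/2}.\tag{11}
\]
A *mark* is a binary word \((i,x)\), where \(i\) takes \(d\) values and \(x\in\{0,1\}^n\). A problem is specified by \(\chi_1,\dots,\chi_d\in\mathcal X\cup\{0\}\). We choose these independently, each equal to \(0\) with probability \(1/2\) and otherwise uniform on \(\mathcal X\).

A state is \((u,\theta,\omega)\). Here \(u\) is a word of the same length as a mark, \(\theta\) is an angle, and \(\omega\) is an angle or the symbol \(*\). Under \(\pi\), \(u\) and \(\theta\) are independent and uniform. With probability \(1/2\) we have \(\omega=*\), and otherwise \(\omega\) equals \(\theta\) plus standard normal noise.

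The kernel \(Q\) draws a new uniform word \(u'\), and the mark of the move is \((i,x)=u+u'\bmod2\). With probability \(1/t\) it then makes a *switch*: it replaces an angle \(\omega\) by \(*\), or replaces \(*\) by a *reading*, equal to \(\theta\) plus fresh standard normal noise. If there is no switch and \(\omega=*\), it adds to \(\theta\) a centred normal increment of variance \(\{1+\chi_i(x)/2\}/t\). This kernel is reversible, so \(r\equiv1\).

From any state, with probability bounded away from zero, \(\omega=*\) at time \(t\) and no switch occurs in the next \(t\) steps. Hence \(Q^{2t}(z,\cdot)\ge C^{-1}\pi(\cdot\mid\omega=*)\), and the Dirichlet form of \(Q^{2t}\) is at least \(\mathrm{var}_\pi/(2C)\). As \(1-x^{2t}\le2t(1-x)\) on \([-1,1]\), we may take \(\tau\le Ct\).

The library consists of the base rule and the rules \(1\{\chi'_i(x)=1\}\) for \((\chi'_1,\dots,\chi'_d)\in\mathcal X^d\). With \(f(\omega)=(\cos\omega,\sin\omega)\), take \(h=f(\omega)\), and \(h=0\) when \(\omega=*\).

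*The criterion.* For a mixture \(\rho\), let \(s_0\in[1/2,1]\) and \(s_1\) be the averages over marks of \(\rho(i,x)\) and \(\rho(i,x)\chi_i(x)\). Let \(\beta\) be the average of
\[
(1-1/t)\,\rho(i,x)\bigl(1-\exp[-\{1+\chi_i(x)/2\}/(2t)]\bigr),
\]
so that \(\beta=(s_0+s_1/2)/(2t)+O(t^{-2})\). Substitution shows that the Poisson equation \(Lg=h\) is solved by \(g=e^{-1/2}\beta^{-1}f(\theta)+(t/s_0)h\). Consequently
\[
\frac{W(\rho)}t=(c_0+s_0)\Bigl(\frac1{s_0}+\frac{2/e}{s_0+s_1/2}\Bigr)+O(1/t).
\]

Let \(\varphi\) be the fraction of the \(\chi_i\) that are nonzero. A rule matching all of these has \(s_0=1/2\) and \(s_1=\varphi/2\). Since \(1/(1+\varphi/2)\le1-\varphi/3\) and \(E\varphi=1/2\), we get \(EW^*/t\le1.65+O(1/t)\). Every mixture has \(W/t\ge1.73-|s_1|-O(1/t)\). It therefore suffices to prove that the returned mixture has \(E|s_1|\le0.02\).

*The information available.* Suppose the procedure makes at most \(N\le\epsilon_0dt^2\) calls. Lift the angles to the real line. Reveal all words \(u\), switches and readings, and the whole of every state drawn from \(\pi\). This can only help the procedure. Stop it just before a move whose \(x\) agrees with an earlier one outside the first bit. By the choice of \(n\), this happens with probability at most \(10^{-3}\).

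The stored states form a forest. Each edge \(e\) carries a hidden normal increment of variance \(q_e\le3/(2t)\), with \(q_e=0\) if \(\theta\) was not updated. Let \(Y\) be the vector of new readings, each minus the value of \(\theta\) at its root. Its length \(N_Y\) has mean at most \(N/t\). Let \(1_e\) indicate the readings below \(e\).

The decisions of the procedure depend only on what it has observed. Hence, up to factors not depending on the problem, the likelihood of the history is the \(N(0,\Sigma)\) density at \(Y\), where
\[
\Sigma=I+\sum_eq_e1_e1_e^T.
\]
Given the history and the problem, the standardized increment on \(e\) is normal with mean \(m_e=q_e^{1/2}1_e^T\Sigma^{-1}Y\) and variance \(1-\lambda_e\), where \(\lambda_e=q_e1_e^T\Sigma^{-1}1_e\).

We need two bounds. For the first, fix the forest, and let \(P_e\) be the Fisher information in the readings below \(e\) about the position of its lower endpoint. Revealing the position of its upper endpoint can only reduce the conditional variance, so \(\lambda_e\le q_eP_e/(1+q_eP_e)\). Each reading contributes information one at its own vertex, and information adds over branches. Passing up through \(e\) reduces \(P_e\) to \(P_e/(1+q_eP_e)\), a loss of at least \(\lambda_e^2/q_e\) when \(q_e>0\). The total loss is at most \(N_Y\), so
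\[
\sum_e\lambda_e^2\le3N_Y/(2t).\tag{12}
\]

For the second, let \(\sum^i\) denote summation over edges with \(q_e>0\) whose mark begins with \(i\). Membership of this set is decided before the standardized increment \(\xi\) is drawn. The variable \(\xi^4-6\xi^2+3\) has mean zero, and its conditional mean given the history is \(m_e^4-6\lambda_em_e^2+3\lambda_e^2\). Thus \(E\sum^im_e^4\le6E\sum^i\lambda_em_e^2\), and the Cauchy–Schwarz inequality gives
\[
E\sum\nolimits^i\lambda_em_e^2\le6E\sum\nolimits^i\lambda_e^2.\tag{13}
\]

*Comparing problems.* Take a problem with \(\chi_i=0\), and replace \(\chi_i\) by a uniform \(\chi\in\mathcal X\). This changes \(\Sigma\) to \(\Sigma'=\Sigma+\Delta\), where
\[
\Delta=(2t)^{-1}\sum\nolimits^i\chi(x_e)1_e1_e^T,\qquad\Sigma'\ge\Sigma/2.
\]
The Kullback–Leibler divergence of the first law of the history from the second is
\[
\tfrac12E\{\log\det\Sigma'-\log\det\Sigma+Y^T(\Sigma'^{-1}-\Sigma^{-1})Y\}.
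\]
The expectation is under the first law, which does not involve \(\chi\), so we may average over \(\chi\) with the history fixed. Since \(E_\chi\Delta=0\), the determinant terms contribute at most zero, by concavity. Moreover
\[
\Sigma'^{-1}-\Sigma^{-1}\le-\Sigma^{-1}\Delta\Sigma^{-1}+2\Sigma^{-1}\Delta\Sigma^{-1}\Delta\Sigma^{-1}.
\]
The signs \(\chi(x_e)\) are uncorrelated, and \(q_e=1/t\) on these edges. The averaged divergence is therefore at most \(\frac14E\sum^i\lambda_em_e^2\).

Now average over the other coordinates of the problem and sum over \(i\). Since \(\mathrm{pr}(\chi_i=0)=1/2\), (12) and (13) bound the total by \(5N/t^2\). Under the first law the returned mixture is independent of \(\chi\), so (11) applies to \(\hat\rho(i,\cdot)\). Pinsker's and Jensen's inequalities then give
\[
E|s_1|\le10^{-3}+2^{(1-n)/2}+\{5N/(2dt^2)\}^{1/2}.
\]
This is below \(0.02\) when \(\epsilon_0\) is small. ∎

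## APPENDIX C

*Proof of Theorem 3.* We hide a cut in a random graph, as in the lower bound for testing expansion of Goldreich and Ron (2002), and embed the graph in the hypercube.

*The targets.* For large \(m\), put \(n=\lfloor m/32\rfloor\), \(k=3m+2n\le4m\) and \(\zeta=k^{-4}\). Let \(U\) be the set of \(N=2^{n-1}\) binary words of length \(n\) with even weight. Choose uniformly a function \(s:U\to\{-1,1\}\) with mean zero, and an index \(j\in\{1,\dots,m\}\). Choose independent uniform permutations \(\sigma_1,\dots,\sigma_m\) of \(U\), subject to \(\sigma_j\) reversing the sign of \(s\) and the others preserving it.

A state consists of two registers of \(n\) bits and \(m\) control blocks of three bits. For each \(u\in U\) there is a *home* state, with registers \((u,u)\) and all controls zero. For each \(i\) and \(u\), join home \(u\) to home \(v=\sigma_i(u)\) by the following path, on which all control blocks except the \(i\)th are zero. Here \(x\) runs from \(u\) to \(v\), the differing bits being changed from left to right.

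| Control block \(i\) | 100 | 110 | 111 | 011 | 001 |
|---|---|---|---|---|---|
| Registers | \((u,u)\) | \((u,x)\) | \((u,v)\) | \((x,v)\) | \((v,v)\) |

These five control words and 000 form a cycle without chords in \(\{0,1\}^3\), and distinct words of \(U\) differ in at least two bits. It follows that two of the listed states differ in a single bit only if they are consecutive on one of these paths.

Give each home state mass one. On each path, give the states with controls 100 and 001 mass \(\zeta\) each, and divide mass \(1/m\) equally among the states between them. Each of the latter has mass at least \(k^{-2}\). All other states have mass zero. Dividing by the total mass \(N(2+2m\zeta)\) defines \(\pi\).

*An upper bound on the gap.* Let \(g\) equal \(s(u)\) at home \(u\), and \(s(\sigma_i(u))\) on the interior of the path of type \(i\) leaving \(u\). Then \(g\) takes the values \(\pm1\) with probability \(1/2\) each. It changes only on the first edge of a path of type \(j\). Writing \(w_{j1}\) for the selection probability of the first bit of block \(j\), we get
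\[
\mathrm{Gap}(w)\le4\zeta w_{j1}.\tag{14}
\]

*A lower bound on the best gap.* The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) implies the following. The average of \(m-1\) independent symmetric matrices of order at most \(N\), with mean zero and norm at most one, has largest eigenvalue at least \(1/2\) with probability at most \(Ne^{-(m-1)/32}\).

Apply this to the symmetrized permutation matrices of the \(\sigma_i\), \(i\ne j\), acting on functions with mean zero on each level set of \(s\). For large \(m\), with probability at least \(1/2\), every \(g\) satisfies
\[
\sum_u\{g(u)-\bar g_{s(u)}\}^2\le\frac1{m-1}\sum_{i\ne j}\sum_u\{g(\sigma_i(u))-g(u)\}^2,\tag{15}
\]
where \(\bar g_{\pm1}\) are the means on the level sets. The family in the theorem consists of the targets satisfying (15).

Spread selection probability \(1/2\) uniformly over all bits, and add \(1/6\) to each bit of block \(j\). Use unnormalized masses, and write \(\mathcal E\) for the Dirichlet form. The conductance of an edge is at least half its selection probability times the smaller of its two masses. Each path has four edges touching states of mass \(\zeta\), all of which flip bits of its own control block, and at most \(k\) other edges. Its resistance is therefore at most \(52/\zeta\) for type \(j\), and at most \(20k/\zeta\) for any type.

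Let \(O_{iu}\) be the oscillation of a function \(g\) along the path of type \(i\) from \(u\), including its endpoints. Its square is at most the resistance times the energy on that path. Hence
\[
\sum_uO_{ju}^2+\frac1m\sum_{i,u}O_{iu}^2\le C\zeta^{-1}\mathcal E(g).\tag{16}
\]
By (15), the left side of (16) controls the variation of \(g\) over the home states within each level set. Its first sum then controls \(N(\bar g_1-\bar g_{-1})^2\), because \(\sigma_j\) exchanges the level sets. Thus \(\sum_u\{g(u)-\bar g\}^2\le C\zeta^{-1}\mathcal E(g)\), where \(\bar g\) is the mean over all home states.

The interior of each path has mass at most \(2/m\). So (16) extends this bound to the mass-weighted sum of \((g-\bar g)^2\) over all states. We conclude that
\[
\max_w\mathrm{Gap}(w)\ge\zeta/C.\tag{17}
\]
In particular, uniform selection has gap at least \(k^{-5}/C\).

*The special block cannot be found.* An evaluation of \(\pi\), or a draw from it, can be simulated with at most one query to some \(\sigma_i\) or \(\sigma_i^{-1}\). Consider a procedure making \(q\le N/4\) such queries, ignoring those whose answers it already knows.

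Given \(j\), \(s\) and the history, the next answer is uniform on at least \(N/2-q\) words. It is therefore a word already seen with probability at most \(8q/N\). Conditionally on \(j\), the history and the answer being new, the answer is uniform on the unseen words, because the law of \((s,\sigma_1,\dots,\sigma_m)\) is invariant under relabelling of \(U\). Hence, for every \(j\), the law of the history is within \(8q^2/N\) in total variation of a law that does not depend on \(j\). This gives
\[
E\hat w_{j1}\le1/m+8q^2/N.
\]
For \(q\le2^{\epsilon_1k}\) with \(\epsilon_1\) small, the right side is at most \(C/k\). Conditioning on (15) at most doubles the expectation. Hence some member of the family has \(E\hat w_{j1}\le C/k\), and (14) and (17) complete the proof. ∎
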